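\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assm}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\1}{\mathbf{1}}

\title{Truthful-in-Expectation Optimization with Global Constraints
at a Cost Logarithmic in the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ self-interested agents whose total cost is to be minimized
subject to $K$ separable global constraints. We assume that costs and
constraint functions are bounded, that every agent can operate alone, and that
Slater's condition holds with a known margin $\xi N$. Neither convexity nor a
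prior distribution is needed. We construct a randomized mechanism with
payments, run by a trusted coordinator, in which the agents do not disclose
their optimization variables. A truthful report minimizes an agent's expected
cost whatever the others report. Under truthful reports, with probability 1,
(a) the global constraints hold exactly, (b) no agent is worse off than it
would be alone, and (c) the optimality gap and the subsidy, both summed over
all agents, are $O(K^4\xi^{-1}\log N)$. In contrast, under voluntary
participation, Vickrey--Clarke--Groves payments combined with any penalty
function incur a gap, a violation or a subsidy of $\Omega(\sqrt N/\log N)$,
even for one linear constraint, and no truthful mechanism makes all three
smaller than a fixed constant. The logarithmic bound uses quasi-polynomially
many auxiliary price distributions. For fixed $K$ and $\xi$, polynomially many
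give $O(N^\alpha)$ for any fixed $\alpha>0$.
\end{abstract}

\begin{IEEEkeywords}
Global constraints, mechanism design, multi-agent optimization, penalty method.
\end{IEEEkeywords}

\section{Introduction}

The domains that carry an end-to-end network service, like the producers and
consumers on a power grid, have different owners. They must meet some
requirements jointly, but each pays its own costs and knows them better than
anyone else. Mai, La, Zhang and Battou~\cite{mai} showed how such agents can
solve a penalized version of their common problem from noisy measurements
without sharing their optimization variables. The limit is a Nash equilibrium
of the game of Li and Marden~\cite{li}. The utilities in that game, however,
are assigned by a designer. An actual owner may profit from acting as if its
costs were different, and it may refuse to take part.

We study how much must be given up to remove these incentives. Prices alone do
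not remove them, because one agent can move a Lagrange multiplier by a constant
however many agents there are. Vickrey--Clarke--Groves (VCG) payments do, but
they can require a subsidy proportional to the number $N$ of agents. For
example, when $N/2$ agents each need one unit of a resource and $N/2$ can each
spare one, every agent is pivotal. A smooth penalty limits each agent's
influence at the expense of accuracy. We show that this trade-off cannot bring
the total cost much below $\sqrt N$, and that a different construction brings
it down to $O(\log N)$ for a fixed number of constraints, given bounded data
and a Slater margin proportional to $N$.

\subsection{Related Literature}

Parkes and Shneidman~\cite{parkes} and Tanaka, Farokhi and
Langbort~\cite{tanaka} used VCG-type payments to make agents follow a
distributed algorithm. Xie et al.~\cite{xie} recently compared VCG payments
with shadow prices under coupled constraints, and Chen and Wang~\cite{chen}
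studied incentives against gradient manipulation. Hsu et al.~\cite{hsu}
obtained approximate truthfulness for separable convex programs from
differentially private multipliers. Milgrom and Watt~\cite{milgrom} used
markups to treat large nonconvex markets, again with approximate incentive
guarantees.

The closest results on exact truthfulness concern double auctions. Efficiency,
truthfulness, voluntary participation and the absence of a subsidy are
incompatible~\cite{myerson}. For one good and agents who trade one unit,
McAfee~\cite{mcafee} obtained the last three by giving up a single trade, so
that the total loss does not grow with $N$. This idea extends to other markets
in which an agent's private information is one number~\cite{gonen}, and to
certain markets with bundles and multiple units~\cite{chu}. Loertscher and
Mezzetti~\cite{loertscher} proved asymptotic efficiency for one good with
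multi-unit traders under a statistical model. Without such a model,
Segal-Halevi, Hassidim and Aumann~\cite{muda,mida} split the market at random
and let each half trade at the prices of the other. This covers one good with
decreasing marginal values, and several goods under a gross substitutes
condition. Their mechanisms balance the budget exactly and need no Slater
margin, but sampling error makes their loss bounds grow at least as the square
root of the market size. We know of no earlier exactly truthful mechanism that
improves on the square root for general private costs and several constraints.

{\bf \emph{Our contributions:}}
Under Assumptions~\ref{as:data}--\ref{as:behavior} below, we recover McAfee's
order of loss, up to a logarithm and with a logarithmic subsidy, for arbitrary
bounded continuous costs and any fixed number of global constraints
(Theorem~\ref{thm:main}). The subsidy can be removed when $N$ is large and the
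gain from coordination is at least a known multiple of $N$
(Corollary~\ref{cor:fee}). If costs are only estimated, an agent's incentive to
lie is at most twice its own estimation error (Corollary~\ref{cor:noise}). We
also prove that no penalty function gives comparable guarantees with VCG
payments (Theorem~\ref{thm:lower}). Our mechanism is truthful in expectation,
and it needs a trusted coordinator. We do not claim that it is efficient in
communication.

Several ingredients are borrowed: prices computed from the other agents'
reports~\cite{goldberg}, prices drawn from a Gibbs law~\cite{mcsherry}, a
spread between buying and selling prices~\cite{mcafee}, a small
reserve~\cite{chu,milgrom}, and Shapley--Folkman rounding~\cite{aubin}. The
difficulty is that agents who face different prices no longer clear the market.
We remove the imbalance by a recursion in which no agent's price depends on its
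own report. The recursion resembles iterated jackknife bias correction, and we
control it by Cauchy estimates on shrinking domains, as in averaging
theory~\cite{neishtadt}. It converges because, in a norm adapted to the price
law, the sensitivities of all agents have a sum that is bounded in terms of the
temperature and $K$ alone (Lemma~\ref{lem:regret}).

{\bf Notation:}
We write $x^+=\max(x,0)$, $\1$ for the vector of ones, and $e_i$ for a
coordinate vector. Vector inequalities are componentwise, and w.p.1 means with
probability 1. The letters $C$ and $\bar c$ denote positive absolute constants
whose values may change from line to line.

\section{Setup and Proposed Mechanism}

Let $\cA$ be a set of $N\ge2$ agents. The problem is
\begin{equation}\label{eq:problem}
\phi^*=\min\Big\{\sum_{i\in\cA}\phi_i(y_i)\ :\
\sum_{i\in\cA}g_i(y_i)\le0,\ \ y_i\in\cG_i\text{ for all }i\in\cA\Big\},
\end{equation}
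where $g_i$ takes values in $\R^K$ and $(\phi_i,g_i,\cG_i)$ is private to agent
$i$. The constant terms of the constraints are divided among the agents, so
that $g_i(y_i)\le0$ means that agent $i$ stays within its own share.

A mechanism collects reports, gives agent $i$ an \emph{allowance}
$u_i\in[-1,1]^K$, and charges it $p_i\in\R$. The agent then operates at a
cheapest $y_i\in\cG_i$ with $g_i(y_i)\le u_i$. Its \emph{net cost} is
$\phi_i(y_i)+p_i$, or $+\infty$ if there is no such point. A \emph{report} is a
compact set $\Theta_i\subset[-1,1]^{K}\times[-1,1]$ of pairs $x=(u,c)$ of an
allowance and a cost, with $(0,0)\in\Theta_i$. The truthful report is
\begin{equation}\label{eq:type}
\Theta_i=\{(u,\phi_i(y)) : y\in\cG_i,\ g_i(y)\le u\le\1\}.
\end{equation}
It says what the agent can deliver at what cost, but not how.

A mechanism is \emph{truthful} if \eqref{eq:type} minimizes the expected net
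cost of agent $i$ for all reports of the others. The expectation is over the
mechanism's own randomness only. It is \emph{individually rational} if the net
cost of a truthful agent is at most $0$, the cost of operating alone, w.p.1.
The \emph{gap} is $\sum_i\phi_i(y_i)-\phi^*$ and the \emph{subsidy} is
$-\sum_ip_i$. As in~\cite{mcafee}, a surplus of payments stays with the
coordinator and is not counted as a loss.

\subsection{Proposed Mechanism}

Fix an integer depth $J\ge1$. With $\xi$ from Assumption~\ref{as:slater}, let
\begin{equation}\label{eq:param}
\epsilon=\frac{c_0N^{-1/J}}{K^3J},\qquad \Lambda=\frac{12}{\xi},\qquad
\beta=\frac{\epsilon}{\Lambda},\qquad \kappa=C_1\epsilon,\qquad
r=\frac{C_2K}{\epsilon}.
\end{equation}
The absolute constants $C_1$, $c_0\le1$ and $C_2\ge1$ are chosen in this order
in Section~\ref{sec:analysis}. If $r\Lambda>N$, the mechanism sets all
allowances and payments to zero. Otherwise it proceeds as follows.

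\emph{1) Price laws.} For $\lambda\in\R^K$, define the concave function
$d_i(\lambda)=\min_{(u,c)\in\Theta_i}(c+\lambda\T u)$. For $S\subseteq\cA$ and
$b\in\R^K$, let $\pi_{S,b}$ be the probability law on
$\Omega=\{\lambda\ge0:\1\T\lambda\le\Lambda\}$ with density proportional to
\begin{equation}\label{eq:gibbs}
\exp\Big(\beta\Big[\sum_{i\in S}d_i(\lambda)+(r\1+b)\T\lambda\Big]\Big).
\end{equation}

\emph{2) Tariffs.} A law $\pi$ on $\Omega$ defines a law $Q(\pi)$ of a random
tariff $T$. With probability $1-\kappa$, draw $\lambda\sim\pi$ and set
$T(u)=\lambda\T u$. With probability $\kappa$, draw five independent samples
$\omega=(\lambda_1,\dots,\lambda_5)$ from $\pi$ and set
\begin{equation}\label{eq:spread}
T(u)=\max(a_+\T u,\ a_-\T u),\qquad
a_\pm=\frac15\sum_{j=1}^5\lambda_j\pm\frac{\lambda_1-\lambda_2}{10}.
\end{equation}
The \emph{response} of agent $i$ is the lexicographically first minimizer of
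$c+T(u)$ over $\Theta_i$, which is a Borel function of the samples. We denote
it by $x_i(\lambda)=(u_i(\lambda),c_i(\lambda))$ in the first case and by
$\tilde x_i(\omega)=(\tilde u_i(\omega),\tilde c_i(\omega))$ in the second. Put
\[
\bar u_i[\pi]=\E_{\pi}u_i(\lambda),\qquad
\hat u_i[\pi]=(1-\kappa)\bar u_i[\pi]+\kappa\,\E_{\pi^{\otimes5}}\tilde u_i(\omega).
\]

\emph{3) Correction.} Let $b_0(S)=0$ and
\begin{equation}\label{eq:rec}
b_{l+1}(S)=\sum_{i\in S}\Big(\hat u_i\big[\pi_{S\setminus i,\,b_l(S\setminus i)}\big]
-\bar u_i\big[\pi_{S,\,b_l(S)}\big]\Big).
\end{equation}
Thus $b_{l+1}(S)$ is the imbalance that arises in $S$ when personal tariffs
replace a common price. By induction, $b_l(S)$ depends only on the reports of
the agents in $S$. Set $\pi_i=\pi_{\cA\setminus i,\,b_J(\cA\setminus i)}$.

\emph{4) Assignment.} Draw tariffs $T_i\sim Q(\pi_i)$. Agent $i$ is assigned
its response $(u_i,c_i)$ and pays $p_i=T_i(u_i)$. The $N$ tariffs are coupled
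by Lemma~\ref{lem:round} below, applied to the vectors
$(u_i,c_i,p_i/\Lambda)\in[-1,1]^{K+2}$. The coupling does not change the law
of any single tariff.

\subsection{Assumptions}

\begin{assm}\label{as:data}
For every $i\in\cA$, (a) $\cG_i$ is compact, and $\phi_i$ and the components of
$g_i$ are continuous with values in $[-1,1]$; (b) the problem
$\min\{\phi_i(y):y\in\cG_i,\ g_i(y)\le0\}$ is feasible and has value $0$.
\end{assm}

The bound $1$ and the value $0$ are normalizations. The set $\cG_i$ may be
nonconvex or finite, and its dimension plays no role.

\begin{assm}\label{as:slater}
For a known $\xi\in(0,1]$, there are $y_i\in\cG_i$ with
$\sum_ig_i(y_i)\le-\xi N\1$.
\end{assm}

\begin{assm}\label{as:behavior}
Each agent minimizes its own expected net cost. Allowances are enforced, and
the coordinator executes the mechanism as specified.
\end{assm}

\subsection{Preliminaries}

The first lemma is a standard form of Borell's
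lemma~\cite[Sec.~2.4]{brazitikos}.

\begin{lemma}\label{lem:borell}
If $X$ is a random vector with a log-concave density and $q$ is a nonzero
seminorm, then $\E\exp\big(q(X)/(C\,\E q(X))\big)\le2$. In particular,
$(\E q(X)^2)^{1/2}\le C\,\E q(X)$.
\end{lemma}

The second is an integration by parts. The case $F=1$ gives the familiar bound
on the suboptimality of a Gibbs sample (cf.~\cite{kalai}).

\begin{lemma}\label{lem:ibp}
Let $D$ and $F\ge0$ be Lipschitz on $\Omega$, and let $\lambda$ have density
proportional to $e^{\beta D}$ on $\Omega$. For every $\zeta\in\Omega$,
\[
\E\big[(\zeta-\lambda)\T(\beta F\nabla D+\nabla F)\big]\le K\,\E F .
\]
\end{lemma}
\begin{proof}
For $s\in[0,1)$, the map $\lambda\mapsto\lambda+s(\zeta-\lambda)$ sends
$\Omega$ into itself. Hence
$(1-s)^K\int_\Omega(Fe^{\beta D})(\lambda+s(\zeta-\lambda))\,d\lambda
\le\int_\Omega Fe^{\beta D}$, with equality at $s=0$. Take the right derivative
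at $s=0$, using dominated convergence.
\end{proof}

\begin{lemma}\label{lem:round}
Let $T_1,\dots,T_N$ be random elements with given laws, and let
$v_i=v_i(T_i)\in[-1,1]^n$. There is a coupling of the $T_i$ under which
$\|\sum_i(v_i-\E v_i)\|_\infty\le2n+2$ w.p.1.
\end{lemma}
\begin{proof}
Round all coordinates to multiples of $1/N$. This changes the sum and its mean
by at most $1$ each. Consider the polytope of all $N$-tuples of laws on the
finite supports of the rounded vectors that have the same sum of means as the
given laws. It is defined by nonnegativity and $N+n$ equations. A vertex thus
has at most $N+n$ positive entries, so all but $n$ of its laws are point
masses. Write the given tuple as a mixture of vertices. Draw a vertex, draw the
rounded vectors from its laws, and draw each $T_i$ from its conditional law
given its rounded vector. The marginal laws are preserved, and the rounded sum
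is within $2n$ of its mean.
\end{proof}

\section{Performance Analysis}\label{sec:analysis}

We reach the main result, Theorem~\ref{thm:main}, through estimates for a
single reference law. Until then, assume that $r\Lambda\le N$, and fix reports
that contain pairs whose allowances sum to at most $-\xi N\1$. Define
\[
D(\lambda)=\sum_{i\in\cA}d_i(\lambda)+r\1\T\lambda,\qquad
U(\lambda)=\sum_{i\in\cA}u_i(\lambda)+r\1,\qquad
D^*=\max_\Omega D,\qquad \Delta=\frac K\beta .
\]
The vector $U(\lambda)$ is a supergradient of $D$, and it equals $\nabla D$
almost everywhere. Also, $\|U\|_\infty\le2N$ and $\Delta\le r\Lambda\le N$.
Unless another law is indicated, $\E$ and $\Prob$ refer to independent samples
from the log-concave law $\pi_{\cA,0}$. Let $m$ and $\Sigma$ be its mean and
covariance, and define
\[
\|v\|_*=\big(\E|v\T(\lambda-m)|^2\big)^{1/2}=\|\Sigma^{1/2}v\|_2,
\qquad v\in\mathbb C^K .
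\]
These objects depend on all reports, but they are used only in the analysis.
Since $\lambda-m$ is centered, Lemma~\ref{lem:borell} gives
\begin{equation}\label{eq:l1}
\|v\|_*\le C\,\E\big(v\T(\lambda-m)\big)^+,\qquad v\in\R^K .
\end{equation}

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] $D^*-D(m)\le\E[D^*-D]\le\Delta$ and $\|U(m)\|_*\le C\Delta$.
\item[(b)] $\1\T m\le\Lambda/2$.
\item[(c)] $v\T(\zeta-m)\le CKN\|v\|_*$ for all $v\in\R^K$ and $\zeta\in\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\lambda^*$ maximize $D$ on $\Omega$. Then
$D^*-D(\lambda)\le(\lambda^*-\lambda)\T U(\lambda)$, so the first claim follows
from Jensen's inequality and Lemma~\ref{lem:ibp} with $F=1$. For the second,
apply \eqref{eq:l1} to
$-U(m)\T(\lambda-m)\le D(m)-D(\lambda)\le D^*-D(\lambda)$.

(b) By (a), $D(m)\ge D(0)-\Delta\ge-2N$. Since $r\le\xi N/12$, the Slater pairs
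give $D(m)\le N-\frac12\xi N\,\1\T m$. Hence $\1\T m\le6/\xi$.

(c) Let $X=v\T(\lambda-m)$ and take $F=(X^+)^2$ in Lemma~\ref{lem:ibp}. As
$\beta|(\zeta-\lambda)\T U|\le4\epsilon N$, we obtain
\[
2\,v\T(\zeta-m)\,\E X^+\le(K+2+4\epsilon N)\,\|v\|_*^2 .
\]
Now use \eqref{eq:l1}.
\end{proof}

Next we embed the laws \eqref{eq:gibbs} in a complex family. For
$z=(t,b)\in\mathbb C^N\times\mathbb C^K$, put
\[
|z|=2\epsilon\|t\|_1+\beta K\|b\|_*,\qquad
H_z(\lambda)=\beta\Big(b\T(\lambda-m)-\sum_it_id_i(\lambda)\Big),\qquad
w_z=\frac{e^{H_z}}{\E e^{H_z}} .
\]
If $t$ is the indicator vector of $\cA\setminus S$ and $b$ is real, then $w_z$
is the density of $\pi_{S,b}$ with respect to $\pi_{\cA,0}$. Let
$m_z=\E[w_z\lambda]$ and $\Gamma(\lambda)=\|\Sigma^{-1/2}(\lambda-m)\|_2/K$.

\begin{lemma}\label{lem:tilt}
There is an absolute constant $\delta\in(0,1/2)$ such that
$W=e^{4\delta(1+\Gamma)}$ satisfies $\E[(1+\Gamma)^2W^2]\le C$, and the
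following hold on $|z|<4\delta$. The function $w_z$ is holomorphic in $z$, with
$|w_z|\le2W$. For real $z$ and $v$,
\begin{equation}\label{eq:width}
\E\big[w_z\,|v\T(\lambda-m_z)|\big]\ge\bar c\,\|v\|_* .
\end{equation}
\end{lemma}
\begin{proof}
Since $\E\Gamma\le1$, Lemma~\ref{lem:borell} gives the moment bound uniformly
for all small $\delta$. On $\Omega$ we have $|d_i|\le2\Lambda$, so
$|H_z|\le|z|(1+\Gamma)$ and $|e^{H_z}-1|\le|z|(1+\Gamma)W$. For small $\delta$
it follows that $|\E e^{H_z}|\ge1/2$, which gives holomorphy and $|w_z|\le2W$.
It also follows that $(\E|w_z-1|^2)^{1/2}\le C|z|$. With $X=v\T(\lambda-m)$,
the left side of \eqref{eq:width} is at least
\[
\E[w_z|X|]-|\E[w_zX]|\ge\E|X|-C|z|\,\|v\|_* .
\]
By \eqref{eq:l1}, this proves \eqref{eq:width} when $\delta$ is small enough.
\end{proof}

We fix $\delta$ from now on. For $x=(u,c)\in\Theta_i$ and $\zeta\in\R^K$, let
\[
\ell_x(\zeta)=d_i(m)+u_i(m)\T(\zeta-m)-c-u\T\zeta,\qquad
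\psi_i(\zeta)=\max_{x\in\Theta_i}\ell_x(\zeta),\qquad \rho_i(x)=-\ell_x(m).
\]
Then $\rho_i(x)=c+m\T u-d_i(m)\ge0$ is the regret of $x$ at the price $m$. The
function $\psi_i$ is convex and nonnegative, and
\begin{equation}\label{eq:expand}
d_i(\zeta)=d_i(m)+u_i(m)\T(\zeta-m)-\psi_i(\zeta).
\end{equation}
The next lemma shows that regret controls the change in an allowance, and that
summing regrets over the agents costs no factor of $N$.

\begin{lemma}\label{lem:regret}
For every $i\in\cA$ and $x=(u,c)\in\Theta_i$,
\begin{equation}\label{eq:sens}
\|u-u_i(m)\|_*\le C\big(\E\psi_i+\rho_i(x)\big).
\end{equation}
Moreover,
\begin{align}
\sum_{i}\E\big[\big(\psi_i(\lambda)+\rho_i(x_i(\lambda))\big)W(\lambda)\big]
&\le C\Delta,\label{eq:reg1}\\
\sum_{i}\E\Big[\rho_i(\tilde x_i(\omega))\prod_{j=1}^5W(\lambda_j)\Big]
&\le CK\Delta.\label{eq:reg2}
\end{align}
\end{lemma}
\begin{proof}
The inequality $\ell_x\le\psi_i$ reads
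$(u_i(m)-u)\T(\lambda-m)\le\psi_i(\lambda)+\rho_i(x)$, so \eqref{eq:sens}
follows from \eqref{eq:l1}.

For $x=x_i(\lambda)$ this inequality is an equality. The left side of
\eqref{eq:reg1} therefore equals
\[
\E[U(m)\T(\lambda-m)W]+\E[U(\lambda)\T(m-\lambda)W].
\]
The first term is at most $C\Delta$ by the Cauchy--Schwarz inequality and
Lemma~\ref{lem:basic}(a). For the second, use Lemma~\ref{lem:ibp} with $F=W$
and $\zeta=m$. Since $(m-\lambda)\T\nabla W=-4\delta\Gamma W$, that term is at
most $\beta^{-1}\E[(K+4\delta\Gamma)W]\le C\Delta$.

To prove \eqref{eq:reg2}, we need two tail bounds for $\Psi=\sum_i\psi_i$.
Concavity gives $(D(\lambda)+D^*)/2\le D((\lambda+\lambda^*)/2)$, so a change
of variables yields $\E e^{\beta(D^*-D)/2}\le2^K$. By \eqref{eq:expand},
$\Psi(\lambda)\le D^*-D(\lambda)+U(m)\T(\lambda-m)$. Markov's inequality and
Lemmas~\ref{lem:borell} and~\ref{lem:basic}(a) now give
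\begin{equation}\label{eq:tail}
\Prob(\Psi(\lambda)>s\Delta)\le Ce^{-\bar cs},\qquad s\ge0 .
\end{equation}
For $\eta\in(0,1]$, write $\zeta^\eta=m+(1+\eta)(\zeta-m)$. If
$\zeta^\eta\in\Omega$, then $\zeta\in\Omega$ and
\[
D(\zeta)\ge\frac{D(\zeta^\eta)+\eta D(m)}{1+\eta}\ge D(\zeta^\eta)-\eta\Delta .
\]
Hence the density of $m+(\lambda-m)/(1+\eta)$ is at most
$(1+\eta)^Ke^{K\eta}\le e^{2K\eta}$ times that of $\lambda$. Applying this to
the set $\{\zeta:\Psi(\zeta^\eta)\le s\Delta\}$ gives
$\Prob(\Psi(\lambda^\eta)\le s\Delta)\ge
e^{-2K\eta}\,\Prob(\Psi(\lambda)\le s\Delta)$, and so
\begin{equation}\label{eq:tail2}
\Prob(\Psi(\lambda^\eta)>s\Delta)\le2K\eta+Ce^{-\bar cs}.
\end{equation}

Fix $\omega$ and $i$, and let $x=(u,c)=\tilde x_i(\omega)$. Under the tariff
\eqref{eq:spread}, $x$ is at least as good as $x_i(m)$:
\[
\max_\pm\,(c+a_\pm\T u)\le\max_\pm\,\big(d_i(m)+u_i(m)\T(a_\pm-m)\big).
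\]
Thus $\ell_x(a)\ge0$ for the point $a\in\{a_+,a_-\}$ that attains the maximum
on the right. This point is a convex combination of the $\lambda_j$ with all
weights at least $1/10$, and $\ell_x$ is an affine minorant of $\psi_i$. It
follows that $\ell_x(\lambda_j)\ge-10\sum_{j'}\psi_i(\lambda_{j'})$ for each
$j$. In addition,
\[
\psi_i(\lambda_j^\eta)\ge\ell_x(\lambda_j^\eta)
=(1+\eta)\ell_x(\lambda_j)+\eta\rho_i(x).
\]
Summing over $i$ and then minimizing over $j$, we find that
$Y=\sum_i\rho_i(\tilde x_i(\omega))$ satisfies
\[
Y\le\frac1\eta\Big(\min_j\Psi(\lambda_j^\eta)+20\sum_j\Psi(\lambda_j)\Big)
\qquad\text{for every }\eta\in(0,1].
\]
For $s\ge1$, take $\eta=1/(Ks)$. By \eqref{eq:tail}, \eqref{eq:tail2} and the
independence of the five samples,
\[
\Prob(Y>101s^2K\Delta)\le5Ce^{-\bar cs}+(2/s+Ce^{-\bar cs})^5\le Cs^{-5}.
\]
Consequently $\E Y^2\le C(K\Delta)^2$, and the Cauchy--Schwarz inequality gives
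\eqref{eq:reg2}.
\end{proof}

We can now show that the correction \eqref{eq:rec} works. Let
$z_0=(0,b_J(\cA))$ and $z_i=(e_i,b_J(\cA\setminus i))$, so that $w_{z_i}$ is
the density of $\pi_i$.

\begin{theorem}\label{thm:contract}
For every $C_1$, if $c_0$ is small enough in terms of $C_1$ alone, then
$\kappa K\le1$ and, for all $i\in\cA$,
\[
|z_0|,\,|z_i|\le2\delta,\qquad |z_i-z_0|\le14\epsilon,\qquad
\|b_{J+1}(\cA)-b_J(\cA)\|_*\le\frac1{\beta KN}.
\]
\end{theorem}
\begin{proof}
On $|z|<4\delta$, define the holomorphic functions
\[
f_i(z)=\E\big[w_z(\lambda)\big(u_i(\lambda)-u_i(m)\big)\big],\qquad
\tilde f_i(z)=\E\Big[\prod_{j=1}^5w_z(\lambda_j)\,
\big(\tilde u_i(\omega)-u_i(m)\big)\Big].
\]
Let $X_i$ be the sum of the $i$th terms in \eqref{eq:reg1} and \eqref{eq:reg2}.
By \eqref{eq:sens} and $|w_z|\le2W$, both functions have $\|\cdot\|_*$-norm at
most $CX_i$. By Cauchy's estimates, their first and second derivatives, as
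multilinear maps with respect to $|\cdot|$, have norm at most $CX_i$ on
$|z|\le2\delta$.

Let $\tau=\delta/(2\epsilon(J+2))$, which exceeds $1$ when $c_0$ is small. For
$0\le l\le J+1$, let
\[
\cD_l=\{t\in\mathbb C^N:\|t\|_1<(J+2-l)\tau\},\qquad
[b]_l=\beta K\sup_{t\in\cD_l}\|b(t)\|_* .
\]
On $\cD_0$ we have $2\epsilon\|t\|_1\le\delta$. Also $X_i\le C\Lambda$, because
$\rho_i\le4\Lambda$ and $\psi_i\le4\Lambda$ on $\Omega$.
Lemma~\ref{lem:regret} therefore gives
\begin{equation}\label{eq:sumX}
\beta K\sum_i|1-t_i|X_i\le C\beta K\big(K\Delta+\Lambda\|t\|_1\big)\le CK^3,
\qquad t\in\cD_0 .
\end{equation}
Let $b$ be holomorphic and bounded on $\cD_l$, and let $t\in\cD_{l+1}$. The
Schwarz lemma, applied to $s\mapsto b(t+se_i)-b(t)$ on $|s|<\tau$, gives
\begin{equation}\label{eq:schwarz}
\beta K\|b(t+e_i)-b(t)\|_*\le2[b]_l/\tau .
\end{equation}
When $[b]_l\le\delta$, define a holomorphic function on $\cD_{l+1}$ by
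\begin{equation}\label{eq:op}
(\mathcal Tb)(t)=\sum_i(1-t_i)\Big[f_i(z^i)-f_i(z)
+\kappa\big(\tilde f_i(z^i)-f_i(z^i)\big)\Big],
\end{equation}
where $z=(t,b(t))$ and $z^i=(t+e_i,b(t+e_i))$. Both points have norm at most
$2\delta$, and $|z^i-z|\le2\epsilon+2[b]_l/\tau$. In particular,
\eqref{eq:sumX} gives
\begin{equation}\label{eq:first}
[\mathcal T0]_1\le CK^3(\epsilon+\kappa)\le C(1+C_1)c_0/J .
\end{equation}

Now let $[b]_l,[b']_l\le\delta$ and $h=b'-b$. Along the segment from $b$ to
$b'$, the derivative of the $i$th bracket in \eqref{eq:op} is
\[
\partial_bf_i(z^i)\big(h(t+e_i)-h(t)\big)
+\big(\partial_bf_i(z^i)-\partial_bf_i(z)\big)h(t)
+\kappa\,\partial_b(\tilde f_i-f_i)(z^i)\,h(t+e_i).
\]
By \eqref{eq:schwarz} and the derivative bounds, its norm is at most
$CX_i(\tau^{-1}+\epsilon+\kappa)[h]_l$. Using \eqref{eq:sumX} and
$\tau^{-1}\le CJ\epsilon$, we obtain
\begin{equation}\label{eq:contr}
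[\mathcal Tb'-\mathcal Tb]_{l+1}\le C(1+C_1)c_0N^{-1/J}\,[b'-b]_l .
\end{equation}
Choose $c_0$ so that $\kappa K\le1$, the bound in \eqref{eq:first} is at most
$\delta/(2J)$, and the factor in \eqref{eq:contr} is at most $N^{-1/J}/2$. By
induction, the iterates $B_0=0$ and $B_{l+1}=\mathcal TB_l$ are well defined
for $0\le l\le J$ and satisfy
\begin{equation}\label{eq:iter}
[B_{l+1}-B_l]_{l+1}\le\frac{\delta}{2J}\,2^{-l}N^{-l/J},\qquad
[B_{l+1}]_{l+1}\le\frac\delta J .
\end{equation}

Suppose that $t$ is the indicator vector of $\cA\setminus S$. The terms of
\eqref{eq:op} with $i\notin S$ vanish. For $i\in S$, the vector $t+e_i$ is the
indicator of $\cA\setminus(S\setminus i)$, and the constants $u_i(m)$ cancel.
Hence \eqref{eq:op} reduces to \eqref{eq:rec}, and $B_l(t)=b_l(S)$ whenever
$t\in\cD_l$. The first and third claims follow from \eqref{eq:iter}. Finally,
\eqref{eq:schwarz} at $t=0$ gives
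$|z_i-z_0|\le2\epsilon+2\delta/(J\tau)\le14\epsilon$.
\end{proof}

The constant $14$ does not depend on $C_1$. This lets us choose the probability
$\kappa$ of a spread large enough to pay for each agent's influence on the
price. Let $\hat u_i$, $\hat c_i$ and $\hat p_i$ be the expected allowance,
reported cost and payment of agent $i$ under $Q(\pi_i)$.

\begin{theorem}\label{thm:mean}
If $C_1$ is a sufficiently large absolute constant and $c_0$ is as in
Theorem~\ref{thm:contract}, then
\[
\sum_i\hat u_i\le\Big(\frac{CK}\epsilon-r\Big)\1,\qquad
\sum_i\hat c_i\le D(m)+C\Delta,\qquad
\sum_i\hat p_i\ge-r\Lambda-C\Delta,
\]
where $C$ does not depend on $C_2$.
\end{theorem}
\begin{proof}
Let $b=b_J(\cA)$ and $Z=\sum_i\hat u_i+r\1$. By \eqref{eq:rec},
\[
Z=\E[w_{z_0}(U(\lambda)+b)]+\big(b_{J+1}(\cA)-b_J(\cA)\big).
\]
Fix $\zeta\in\Omega$. Lemma~\ref{lem:ibp} with $F=w_{z_0}$ gives
$\E[w_{z_0}(\zeta-\lambda)\T(U(\lambda)+b)]\le\Delta$. By the concavity of $D$,
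Lemma~\ref{lem:basic}(a) and $\|b\|_*\le\Delta$,
\[
\E[w_{z_0}(\lambda-m)\T(U(\lambda)+b)]
\le\E[w_{z_0}(\lambda-m)\T(U(m)+b)]\le C\Delta .
\]
Lemma~\ref{lem:basic}(c) and Theorem~\ref{thm:contract} give
$(\zeta-m)\T(b_{J+1}(\cA)-b_J(\cA))\le C/\beta$. Adding the three bounds,
\begin{equation}\label{eq:vi}
(\zeta-m)\T Z\le C\Delta\qquad\text{for all }\zeta\in\Omega .
\end{equation}
By Lemma~\ref{lem:basic}(b), we may take $\zeta=m+(\Lambda/2)e_k$ for each $k$.
Since $\Delta/\Lambda=K/\epsilon$, this proves the first claim.

Let $\hat\rho_i=\hat c_i+m\T\hat u_i-d_i(m)$ be the expected regret of agent
$i$. As $w_{z_i}\le2W$ and $\kappa K\le1$, inequalities \eqref{eq:reg1} and
\eqref{eq:reg2} give $\sum_i\hat\rho_i\le C\Delta$. The second claim follows
from $\sum_i\hat c_i=D(m)-m\T Z+\sum_i\hat\rho_i$ and \eqref{eq:vi} with
$\zeta=0$.

For the payments, write $v_i=u_i(m)$. Under a linear tariff, the reported cost
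plus the payment equals $d_i(\lambda)$. Under \eqref{eq:spread}, it is at least
\[
\max_\pm d_i(a_\pm)\ge d_i(m)+v_i\T\Big(\frac15\sum_j\lambda_j-m\Big)
+\frac{|v_i\T(\lambda_1-\lambda_2)|}{10}-\sum_j\psi_i(\lambda_j),
\]
by \eqref{eq:expand} and the convexity of $\psi_i$. Under $\pi_i$, the mean of
$|v_i\T(\lambda_1-\lambda_2)|$ is at least $\bar c\|v_i\|_*$, by Jensen's
inequality in $\lambda_2$ and \eqref{eq:width}. Therefore
\begin{equation}\label{eq:pay}
\hat c_i+\hat p_i\ge d_i(m)+v_i\T(m_{z_i}-m)+\bar c\kappa\|v_i\|_*
-10\,\E[\psi_iW].
\end{equation}
The function $z\mapsto v_i\T(m_z-m)$ is holomorphic and bounded by
$C\|v_i\|_*$ on $|z|<4\delta$. Cauchy's estimate and
Theorem~\ref{thm:contract} give
$|v_i\T(m_{z_i}-m_{z_0})|\le C\epsilon\|v_i\|_*$, with $C$ independent of
$C_1$. We choose $C_1$ so that $\bar c\kappa\ge C\epsilon$. Then the second and
third terms on the right of \eqref{eq:pay} sum to at least $v_i\T(m_{z_0}-m)$.
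Summing over $i$ and using \eqref{eq:reg1} and Lemma~\ref{lem:basic}(a),
\[
\sum_i(\hat c_i+\hat p_i)\ge D(m)+U(m)\T(m_{z_0}-m)-r\1\T m_{z_0}-C\Delta
\ge D(m)-r\Lambda-C\Delta .
\]
Subtracting the second claim proves the third.
\end{proof}

Our main result follows by combining these bounds with the coupling.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:data}--\ref{as:behavior} hold. There are
absolute constants $c_0,C_1,C_2,C_3$ such that, for every $J\ge1$, the proposed
mechanism is truthful and individually rational. Under truthful reports, w.p.1,
\[
\sum_ig_i(y_i)\le\sum_iu_i\le0,\qquad
\sum_i\phi_i(y_i)-\phi^*\le R,\qquad -\sum_ip_i\le R,
\]
where $R=C_3K^4JN^{1/J}/\xi$. For $J=\lceil\ln N\rceil$, we have
$R=O(K^4\xi^{-1}\log N)$.
\end{theorem}
\begin{proof}
Note that $r\Lambda$ is an absolute multiple of $K^4JN^{1/J}/\xi$. If
$r\Lambda>N$, the reports are ignored and every agent operates alone. The gap
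is then $-\phi^*\le N<r\Lambda$, and the other claims are immediate. Assume
from now on that $r\Lambda\le N$.

The law $Q(\pi_i)$ of $T_i$ does not depend on the report of agent $i$.
Whatever the agent reports, its net cost is at least the minimum of $c+T_i(u)$
over its true set \eqref{eq:type}. A truthful report attains this minimum for
every tariff, so it minimizes the expected net cost. The minimum is at most
$0$, because $(0,0)\in\Theta_i$ and $T_i(0)=0$. This proves truthfulness and
individual rationality for arbitrary reports of the others.

Under truthful reports, Theorem~\ref{thm:mean} applies and $\phi_i(y_i)=c_i$.
By Lemma~\ref{lem:round}, every coordinate of $\sum_i(u_i,c_i,p_i/\Lambda)$ is
within $2K+6$ of its mean. Choose $C_2$ so that $r\ge CK/\epsilon+2K+6$, with
$C$ from Theorem~\ref{thm:mean}. Then $\sum_iu_i\le0$. Weak duality gives
$D(m)\le\phi^*+r\Lambda$. The gap and the subsidy are therefore at most
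$r\Lambda+C\Delta+\Lambda(2K+6)\le Cr\Lambda$.
\end{proof}

The bounds on allowances, reported costs and payments use only that the
reported sets contain Slater pairs. We can therefore apply them to modified
reports, which gives two consequences.

\begin{coro}\label{cor:fee}
Under Assumptions~\ref{as:data}--\ref{as:behavior}, let $\gamma\in(0,1]$ and
$N\ge12R/\gamma^2$. There is a truthful, individually rational mechanism that,
under truthful reports and w.p.1, satisfies the global constraints, has gap at
most $6R/\gamma$, and has $\sum_ip_i\ge0$ whenever $\phi^*\le-\gamma N$.
\end{coro}
\begin{proof}
Charge an additional fee $f=4R/(\gamma N)\le1$ for every nonzero allowance.
Accordingly, replace each report $\Theta_i$ by the compact set
\[
\{(u,c+f):(u,c)\in\Theta_i\}\cup\{(0,c):(0,c)\in\Theta_i\}.
\]
Costs now lie in $[-2,2]$, so we run the mechanism with the unit of money
doubled, which replaces $R$ by $2R$. The proofs of truthfulness, individual
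rationality and feasibility are unchanged. The gap is at most
$2R+fN\le6R/\gamma\le\gamma N/2$. If $\phi^*\le-\gamma N$, then
$\sum_i\phi_i(y_i)\le-\gamma N/2$. By Assumption~\ref{as:data}, at least
$\gamma N/2$ agents then have nonzero allowances. Their fees total at least
$2R$ and cover the subsidy.
\end{proof}

\begin{coro}\label{cor:noise}
In the setting of Theorem~\ref{thm:main}, suppose that agent $i$ reports and
operates according to an estimate $\hat\phi_i$, obtained beforehand from noisy
measurements, which satisfies Assumption~\ref{as:data} and
$\sup_{\cG_i}|\hat\phi_i-\phi_i|\le\nu_i$. Then, w.p.1, the global constraints
hold, the subsidy is at most $R$, the gap is at most $R+2\sum_i\nu_i$, and the
net cost of agent $i$ is at most $\nu_i$. No deviation lowers its expected net
cost by more than $2\nu_i$.
\end{coro}
\begin{proof}
Apply Theorem~\ref{thm:main} to the estimates. For the last claim, observe that
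for every tariff, an optimal response for $\hat\phi_i$ is $2\nu_i$-optimal for
$\phi_i$.
\end{proof}

It remains to compare Theorem~\ref{thm:main} with what penalty functions can
achieve. A \emph{penalized VCG mechanism} selects pairs $(u_i,c_i)\in\Theta_i$
that minimize $\sum_ic_i+P(u_1,\dots,u_N)$ and charges
\[
p_i=\sum_{j\ne i}c_j+P(u_1,\dots,u_N)+h_i .
\]
Here $P$ is any function with values in $\R\cup\{+\infty\}$ that does not
depend on the reports, and $h_i$ is a function of the other agents' reports.
Both functions may be drawn at random. We assume that the minima are attained,
and that they and the $h_i$ have finite means. This class includes exact
constraints, the quadratic penalty of~\cite{mai}, barriers, reserves and fixed
fees.

\begin{theorem}\label{thm:lower}
Let $K=1$, $\xi=1/3$ and $N=3n$. Consider a truthful, individually rational
mechanism whose gap, subsidy and total allowance $\sum_iu_i$ all have
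expectation at most $R_0$ on every instance with linear $\phi_i$ and $g_i$ that
satisfies Assumptions~\ref{as:data} and~\ref{as:slater}. Then
\begin{enumerate}
\item[(i)] $R_0\ge1/20$;
\item[(ii)] for a penalized VCG mechanism, $R_0\ge\bar c\sqrt N/\log N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\cG_i=[0,1]$. A \emph{buyer} with value $v$ has $g_i(y)=y$ and
$\phi_i(y)=-vy$. A \emph{seller} with cost $v$ has $g_i(y)=-y$ and
$\phi_i(y)=vy$. An \emph{idle} agent is a buyer with value $0$; its report is
contained in that of every buyer and seller. All agents not mentioned below are
sellers with cost $1$. There are at least $n$ of them, so
Assumption~\ref{as:slater} holds. By utility we mean minus the expected net
cost.

(i) This is the classical bilateral trade argument (cf.~\cite{myerson}).
Consider one buyer and one seller. For value $1/4$ and cost $0$, the gap is at
least $(1-y)/4$, where $y$ is the buyer's variable, so $\E y\ge1-4R_0$. For
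value $1$ and cost $3/4$, the gap plus the total allowance is at least
$(1-y')/4$, where $y'$ is the seller's variable, so $\E y'\ge1-8R_0$. Now let
the value be $1$ and the cost be $0$. The buyer could report $1/4$, and the
seller could report $3/4$. By truthfulness and individual rationality, their
utilities sum to at least $\frac34(1-4R_0)+\frac34(1-8R_0)$. All utilities are
nonnegative and sum to at most $1+R_0$. Hence $R_0\ge1/20$.

(ii) Take $n$ buyers with value $1$ and $n$ sellers with cost $0$. For a subset
$S$ of these $2n$ agents, make the others among them idle, and let $V(S)$ be
minus the expected minimum of $\sum_ic_i+P$. The utility of agent $i$ is
$V(S)-\E h_i$. Individual rationality for an idle agent shows that this is at
least $V(S)-V(S\setminus i)$ for $i\in S$. If $S$ has $n_b$ buyers and $n_s$
sellers, all utilities sum to at most $\min(n_b,n_s)+2R_0$.

Let $S$ contain each of the $2n$ agents independently with probability $q$, and
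let $F(q)=\E V(S)$. Then
\[
qF'(q)=\E\sum_{i\in S}\big(V(S)-V(S\setminus i)\big)
\le nq-\tfrac12\E|n_b-n_s|+2R_0 .
\]
Since $\E|n_b-n_s|\ge\bar c\sqrt n$ for $q\in[1/2,3/4]$, integration gives
\begin{equation}\label{eq:up}
F(1)-F(1/2)\le n/2-\bar c\sqrt n+2R_0 .
\end{equation}

For a bound in the other direction, fix $S$. For $s\in[0,1]$, restore the
omitted buyers with value $(1+s)/2$ and the omitted sellers with cost
$(1-s)/2$, and let $V_s$ be the corresponding value of $V$. Then $V_1=F(1)$,
and $V_0\ge V(S)$ because the reported sets have only grown. The price $1/2$
clears this market, so
\[
\text{gap}+\frac12\sum_iu_i\ \ge\ \frac s2\sum_{i\text{ restored}}(1-y_i).
\]
The last sum thus has mean at most $\min(2n,3R_0/s)$. For each $P$, minus the
minimum is a maximum of affine functions of $s$, with derivative
$\frac12\sum_{i\text{ restored}}y_i$ almost everywhere. Therefore
\[
F(1)-V(S)\ge\frac{2n-|S|}2-\frac12\int_0^1\min\Big(2n,\frac{3R_0}s\Big)ds
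\ge\frac{2n-|S|}2-1-\frac32R_0\ln n .
\]
Average over $S$ with $q=1/2$ and compare with \eqref{eq:up}. This gives
$\bar c\sqrt n\le1+R_0(2+\frac32\ln n)$, which together with (i) proves (ii).
\end{proof}

\begin{remark}
{\rm The mechanism needs $b_l(S)$ only when $|\cA\setminus S|\le J+1-l$, so it
uses at most $(J+1)(N+1)^{J+1}$ price laws. For fixed $K$, $\xi$ and $J$, this
number is polynomial in $N$ and $R=O(N^{1/J})$. Depth $J=3$ already beats the
bound in Theorem~\ref{thm:lower}(ii). The logarithmic guarantee uses
$N^{O(\log N)}$ laws. We have assumed exact integration and sampling, and we
have not optimized the power of $K$.}
\end{remark}

\section{Conclusion}

For bounded separable problems with a fixed number of global constraints,
stand-alone options and a Slater margin proportional to $N$, a trusted
coordinator can make truthful reporting optimal in expectation, keep
participation voluntary and satisfy the constraints exactly. The gap and the
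subsidy are $O((\log N)/N)$ per agent. This rate is optimal up to the
logarithm, and VCG payments cannot attain it with any penalty function. It
remains open whether the logarithm is necessary, whether the subsidy can be
removed on all instances, and whether agents who communicate only with their
neighbors can obtain the same guarantees without a coordinator.

\end{document}
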